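\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{\textbf{A short proof of the central limit theorems for
non-linear functionals of trawl processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The correlations of a trawl process are determined by its trawl function $a$.
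Sauri proved functional central limit theorems for plug-in estimators of
$\int_0^t g(a(s))\dd s$ and $\int_t^\infty g(a(s))\dd s$ under in-fill and
long-span sampling. We give a short, self-contained proof of these theorems. It
rests on one inequality, which bounds the effect of averaging out a part of the
L\'evy basis in terms of the area of that part. The inequality reduces the
problem to Lyapunov's theorem for independent summands. The proof also shows
that the smoothness, strict monotonicity and polynomial decay previously
required of $a$ can be dropped.
\end{abstract}

\section{Introduction}

A trawl process is obtained by sliding a planar set along the time axis and
recording the mass that a L\'evy basis assigns to it. The result is stationary
and infinitely divisible. When the basis has unit variance, the autocovariance
at lag $t\ge0$ is $\int_t^\infty a(s)\dd s$, where the \emph{trawl function} $a$
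describes the boundary of the set. Both short and long memory can occur; see
\cite{BBV}.

Sauri and Veraart \cite{SV} estimated $a$ by a difference quotient of the sample
autocovariance, and proved asymptotic normality at each fixed lag. They traced
the insensitivity of this result to long memory back to the increments that
appear in the estimator \cite[Section 3.3]{SV}. A related effect is known for
differences of sample autocovariances of linear time series \cite{Hosking}.
Sauri \cite{Sauri} then studied plug-in estimators of
\[
\Psi_t(g)=\int_0^t g(a(s))\dd s,\qquad \Lambda_t(g)=\int_t^\infty g(a(s))\dd s .
\]
The main results of that paper, Theorems 5 and 6, are functional central limit
theorems (CLTs) for these estimators. The proof given there, the only one known
to us, uses a martingale CLT. It splits the error into four martingale arrays
and three remainders, and takes moment bounds for the arrays from \cite{SV}. It
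then shows, case by case, that ten conditional variances and covariances
concentrate, and computes their ten limits.

\subsection*{Main contributions}

We prove both theorems, under weaker hypotheses, without a martingale CLT. The
estimator of $a$ is essentially a quadratic form in the independent masses of
finitely many slices of the plane. Each slice is seen during an \emph{interval}
of sampling times. For this reason the derivative of the form with respect to
the mass of a slice telescopes to at most four observations, however long the
interval is. It follows that averaging out slices of total area $\mu$ changes
the form by $\mathrm{O}(\sqrt{1+\mu})$ in $L^r$ (Lemma \ref{lem:key}).

This estimate is used three times. It bounds the moments of the estimation
error, it allows us to discard the slices that link different blocks of time,
and it gives Lyapunov's condition for the independent blocks that remain. The
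limiting covariance comes from one unconditional computation.

The tools are classical. The partition into slices comes from \cite{Noven} and
\cite[Chapter 8.6]{BBV}, see also \cite{LV}, and a version of it is used in
\cite{Sauri}. Bounding a function of independent variables by revealing them one
at a time is the standard route to inequalities of Efron--Stein type
\cite{BLM}. Large and small blocks are due to Bernstein \cite{Bernstein}, and
the covariance computation is of the kind that leads to Bartlett's formula
\cite{Bartlett}. The final passage from linear to non-linear functionals, by
Taylor expansion and a second-moment tightness bound, follows the plan of
\cite{Sauri}. Our contribution is Lemma \ref{lem:key} and its use in place of
the martingale analysis. No result of \cite{Sauri} or \cite{SV} is used.

\subsection*{Outline of the paper}

Section \ref{sec:prelim} fixes notation and states the inequality that we quote.
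Section \ref{sec:results} states the theorems and checks that they contain those
of \cite{Sauri}. Section \ref{sec:proofs} has the proofs, apart from the
covariance computation, which is in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_\rho$ for the norm of $L^\rho(\mathbb{P})$, $[x]$ for the
largest integer not exceeding $x$, and
$\overset{\mathcal{D}([0,T])}{\Longrightarrow}$ for weak convergence in the
Skorokhod space. By convention $0^0=1$.

Let $L$ be a homogeneous L\'evy basis on $\R^2$ with seed $L'$. This means that
$L$ is a random measure on the Borel sets of finite area, with independent
values on disjoint sets, such that $L(S)$ has the law at time $\Leb(S)$ of a
L\'evy process whose law at time $1$ is that of $L'$. We assume that
$\mathrm{Var}(L')=1$. The fourth cumulant of $L'$ is
$\mathfrak{K}_4=\int x^4\nu(\dd x)$, where $\nu$ is its L\'evy measure.

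Let $a:[0,\infty)\to[0,\infty)$ be continuous, non-increasing, integrable and
not identically zero. The trawl process is
\[
X_t=L(A_t),\qquad A_t=\{(x,y):x\le t,\ 0\le y\le a(t-x)\},\qquad t\in\R .
\]
It is stationary, with autocovariance
\begin{equation}\label{eq:acf}
\Gamma(t)=\Leb(A_0\cap A_t)=\int_{|t|}^\infty a(s)\dd s .
\end{equation}

We shall use Rosenthal's inequality \cite[Theorem 2.12]{HH}. If $\rho\ge2$ and
$d_1,\dots,d_m$ are martingale differences for a filtration $(\mathcal{F}_i)$,
then
\begin{equation}\label{eq:ros}
\E\Big|\sum_i d_i\Big|^\rho\asymp
\E\Big(\sum_i\E(d_i^2\mid\mathcal{F}_{i-1})\Big)^{\rho/2}+\sum_i\E|d_i|^\rho ,
\end{equation}
meaning that each side is at most the other times a constant depending only on
$\rho$. The only other results needed are Lyapunov's CLT and Kolmogorov's
tightness criterion.

\section{Estimating non-linear functionals of trawl functions}
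\label{sec:results}

We observe $X_0,X_{\Delta_n},\dots,X_{n\Delta_n}$, where $\Delta_n\to0$ and
$n\Delta_n\to\infty$. Let $\bar X_n=n^{-1}\sum_{k=0}^{n-1}X_{k\Delta_n}$. For
$0\le s<n\Delta_n$ and $l=[s/\Delta_n]$, put
\[
\hat a(s)=-\frac1{n\Delta_n}\sum_{k=l}^{n-1}
(X_{(k-l)\Delta_n}-\bar X_n)(X_{(k+1)\Delta_n}-X_{k\Delta_n}).
\]
Given integers $N_n\le n$, the estimators of \cite{Sauri} are
\[
\Psi^n_t(g)=\Delta_n\sum_{l=0}^{[t/\Delta_n]-1}g(\hat a(l\Delta_n)),\qquad
\bar\Lambda^n_t(g)=\Delta_n\sum_{l=[t/\Delta_n]}^{N_n-1}g(\hat a(l\Delta_n)),
\]
and $\Lambda^n(g)$, which is $\bar\Lambda^n(g)$ with $N_n=n$.

\subsection{Limit theorems}

\begin{assumption}\label{as}
$n\Delta_n^3\to0$, and $\E|L'|^{2r}<\infty$ for some real $r>2$.
\end{assumption}

Let $h(u)=\mathrm{sgn}(u)a(|u|)$, and for $s,t\ge0$ set
\begin{equation}\label{eq:Sigma}
\Sigma_a(s,t)=\mathfrak{K}_4\,a(s\lor t)+\int_\R h(u)h(u+t-s)\dd u
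+\int_\R h(u)h(s+t-u)\dd u .
\end{equation}

\begin{theorem}\label{thm:Psi}
Under Assumption \ref{as}, let $g\in\mathcal{C}^2(\R)$ satisfy
$|g''(x)|\le C(1+|x|^{r-2})$. Then, for every $T>0$,
\[
\sqrt{n\Delta_n}\,(\Psi^n(g)-\Psi(g))
\overset{\mathcal{D}([0,T])}{\Longrightarrow}Z ,
\]
where $Z$ is continuous, centred and Gaussian, and
\[
\E(Z_tZ_s)=\int_0^t\int_0^s g'(a(u))\Sigma_a(u,v)g'(a(v))\,\dd v\,\dd u .
\]
\end{theorem}

\begin{theorem}\label{thm:Lambda}
Under Assumption \ref{as}, let $g\in\mathcal{C}^2(\R)$ satisfy $g(0)=g'(0)=0$
and $|g''(x)|\le C(|x|^p+|x|^{r-2})$ for some $p\in[0,r-2]$. Suppose that
$N_n\Delta_n\to\infty$ and
\begin{equation}\label{eq:window}
\frac{N_n\Delta_n}{(n\Delta_n)^{(1+p)/2}}\to0,\qquad
\sqrt{n\Delta_n}\int_{N_n\Delta_n}^\infty a(s)^{2+p}\dd s\to0 .
\end{equation}
Then, for every $T>0$,
\[
\sqrt{n\Delta_n}\,(\bar\Lambda^n(g)-\Lambda(g))
\overset{\mathcal{D}([0,T])}{\Longrightarrow}Z ,
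\]
where $Z$ is continuous, centred and Gaussian, and
\[
\E(Z_tZ_s)=\int_t^\infty\int_s^\infty g'(a(u))\Sigma_a(u,v)g'(a(v))\,\dd v\,\dd u .
\]
\end{theorem}

\subsection{Comparison with the original statements}

The kernel \eqref{eq:Sigma} is the one in \cite{Sauri}. In the notation of that
paper, the first term is $\sigma_1(s,t)$. Splitting the first integral at $u=0$
gives $\sigma_2(s,t)+\sigma_2(t,s)$, and splitting the second at $u=t$ gives
$\sigma_3(s,t)+\sigma_3(t,s)$.

Besides $n\Delta_n^3\to0$, the theorems of \cite{Sauri} assume that
$a(s)=\int_s^\infty\phi$, where $\phi$ is strictly positive, c\`adl\`ag and
$\mathrm{O}(s^{-\alpha-1})$ at infinity for some $\alpha>1$. They are recovered
as follows.

\begin{enumerate}
\item Theorem 5 there assumes $|g''(x)|\le C(1+|x|^q)$ and
$\E|L'|^{2(q+2)\lor r_0}<\infty$, with $q\ge0$ and $r_0>4$. Apply Theorem
\ref{thm:Psi} with $r=(q+2)\lor(r_0/2)$.

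\item Theorem 6 there assumes that $g(0)=g'(0)=0$, that $g''$ is
$\mathrm{O}(|x|^p)$ at zero and $\mathrm{O}(|x|^q)$ at
infinity,\footnote{The definition in \cite{Sauri} is printed with
$x\to+\infty$. We read it as $|x|\to\infty$, which is how the proofs there use
it.} and that $\E|L'|^{2r}<\infty$ for $r=((p\lor q)+2)\lor(r_0/2)$. Our
hypotheses on $g$ and $L'$ hold with this $r$. Part 1 of that theorem has $p>1$
and $N_n=n$. The first condition in \eqref{eq:window} is then clear, and the
second follows from $sa(s)\le\Gamma(0)$.

\item Part 2 of Theorem 6 has $p,q\ge0$, $\Delta_n$ of exact order
$n^{-1/\varpi}$ and $N_n\sim\theta n^\kappa$, where $1<\varpi<3$, $\theta>0$ and
\[
\frac1\varpi+\frac{\varpi-1}{2\varpi((2+p)\alpha-1)}<\kappa
<\frac12\Big(1+\frac1\varpi\Big).
\]
Thus $N_n\Delta_n$ is of exact order $(n\Delta_n)^\delta$, where
$\delta=(\kappa\varpi-1)/(\varpi-1)$ satisfies
\[
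\frac1{2((2+p)\alpha-1)}<\delta<\frac12 .
\]
The upper bound gives the first condition in \eqref{eq:window}. The lower bound
gives $N_n\Delta_n\to\infty$ and, as $a(s)=\mathrm{O}(s^{-\alpha})$, the second
condition.
\end{enumerate}

\begin{remark}
Since no $\phi$ is needed, Theorems \ref{thm:Psi} and \ref{thm:Lambda} cover
compactly supported trawl functions. These form the null hypothesis of the test
for $T$-dependence in \cite[Section 3.2]{Sauri}.
\end{remark}

\section{Proofs}\label{sec:proofs}

We first prove the area estimate, then a CLT for linear functionals, and finally
the two theorems. Write $\Delta=\Delta_n$ and $\tau=n\Delta_n$, and take $n$ so
large that $\Delta\le1\le\tau$. Constants $C$ may depend on $a$, $r$, $T$, the
law of $L'$ and the test function. They never depend on $n$, on a lag, or on a
family of slices.

\subsection{Preliminary estimates and decompositions}\label{sec:est}

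Let $Y_k=X_{k\Delta}-\E X_0$ and $Y=(Y_0,\dots,Y_n)$. For $0\le l<n$ and
$y,z\in\R^{n+1}$, define
\[
B_l(y,z)=\sum_{k=0}^{n-1-l}y_k(z_{k+l}-z_{k+l+1}),\qquad
Q_l=B_l(Y,Y)-\E B_l(Y,Y).
\]
The leading part of $\sqrt\tau(\hat a-a)$ will be the step function
\[
W_n(s)=\tau^{-1/2}Q_{[s/\Delta]}\quad(0\le s<\tau),\qquad W_n(s)=0\quad(s\ge\tau).
\]

Let $\cI$ be the family of non-empty intervals of integers in $\{0,\dots,n\}$.
For $I\in\cI$, define the \emph{slice}
\[
S_I=\big\{x\in\R^2:\{0\le k\le n:x\in A_{k\Delta}\}=I\big\}.
\]
Since $a$ is monotone, the times at which $A_t$ contains a given point form an
interval. The slices therefore partition $\bigcup_{k=0}^nA_{k\Delta}$. The
variables $\xi_I=L(S_I)-\E L(S_I)$ are independent and centred, with variances
$\mu_I=\Leb(S_I)\le\Gamma(0)$, and
\begin{equation}\label{eq:Y}
Y=\sum_{I\in\cI}\xi_I\one_I ,
\end{equation}
where $\one_I\in\R^{n+1}$ is the indicator vector of $I$. Because
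$\Leb(A_{t+\Delta}\setminus A_t)\le a(0)\Delta$, every $J\in\cI$ satisfies
\begin{equation}\label{eq:area}
\sum_{I:\,I\cap J\ne\emptyset}\mu_I=\Leb\Big(\bigcup_{k\in J}A_{k\Delta}\Big)
\le\Gamma(0)+a(0)\Delta|J| .
\end{equation}
We also have the standard bounds
\begin{equation}\label{eq:mom}
\|Y_k\|_\rho\le C,\qquad \E|\xi_I|^\rho\le C\mu_I,\qquad 2\le\rho\le2r .
\end{equation}
To see this, let $\eta$ be a L\'evy process with $\eta_1$ distributed as
$L'-\E L'$, and fix an integer $K\ge\Gamma(0)+1$. For $t\le K$, the inequalities
of Jensen and Minkowski give
$\|\eta_t\|_\rho\le\|\eta_K\|_\rho\le K\|\eta_1\|_\rho$. The case $t=\Gamma(0)$
is the first bound. If $\mu_I>0$ and $m=\lceil1/\mu_I\rceil$, then $m\mu_I\le K$
and $\eta_{m\mu_I}$ is a sum of $m$ independent copies of $\xi_I$. So
\eqref{eq:ros} gives $m\E|\xi_I|^\rho\le C$, and the second bound follows.

For $\cJ\subset\cI$, let $\mu(\cJ)=\sum_{I\in\cJ}\mu_I$, and let $\E_\cJ$ be
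conditional expectation given $(\xi_I)_{I\in\cJ}$. By \eqref{eq:Y} and
independence,
\begin{equation}\label{eq:cond}
\E_\cJ Q_l=\sum_{I,I'\in\cJ}B_l(\one_I,\one_{I'})
\big(\xi_I\xi_{I'}-\E(\xi_I\xi_{I'})\big).
\end{equation}

\begin{lemma}\label{lem:key}
For all $0\le l<n$ and $\cJ\subset\cK\subset\cI$,
\[
\|\E_\cK Q_l-\E_\cJ Q_l\|_r\le C\big(1+\mu(\cK\setminus\cJ)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $I\in\cI$. The sum $B_l(\one_I,z)$ telescopes, so it is zero or a difference
of two coordinates of $z$. The vector $\one_I$ has at most two jumps, so
$B_l(y,\one_I)$ is a signed sum of at most two coordinates of $y$. Hence, with
$G_I=B_l(\one_I,Y)+B_l(Y,\one_I)$,
\begin{equation}\label{eq:grad}
\|G_I\|_r\le4\|Y_0\|_r,\qquad |B_l(\one_I,\one_I)|\le1 .
\end{equation}

Add the members of $\cK\setminus\cJ$ to $\cJ$ one at a time, in any order. This
writes $\E_\cK Q_l-\E_\cJ Q_l$ as a sum of martingale differences $d_I$,
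$I\in\cK\setminus\cJ$. If $\cH=\cH(I)$ is the family reached just before $I$ is
added, then \eqref{eq:cond} gives
\[
d_I=\xi_I\,\E_\cH G_I+B_l(\one_I,\one_I)(\xi_I^2-\mu_I).
\]
Put $R_I=1+|\E_\cH G_I|$. By \eqref{eq:mom}, \eqref{eq:grad} and the
independence of the slices,
\[
\|R_I\|_r\le C,\qquad \E_\cH d_I^2\le C\mu_IR_I^2,\qquad \E|d_I|^r\le C\mu_I .
\]
Now \eqref{eq:ros} and the triangle inequality in $L^{r/2}$ yield
\[
\E\Big|\sum_I d_I\Big|^r
\le C\Big(\sum_I\mu_I\|R_I\|_r^2\Big)^{r/2}+C\sum_I\mu_I
\le C\big(1+\mu(\cK\setminus\cJ)\big)^{r/2}.\qedhere
\]
\end{proof}

Take $\cJ=\emptyset$ and $\cK=\cI$. Since $\mu(\cI)\le C\tau$ by
\eqref{eq:area}, we obtain
\begin{equation}\label{eq:W}
\sup_{s\ge0}\|W_n(s)\|_r\le C .
\end{equation}
To compare $W_n$ with the estimation error, let
$\varepsilon_n(s)=a(l\Delta)-a((l+1)\Delta)$, where $l=[s/\Delta]$. Then
$0\le\varepsilon_n\le a(0)$ and $\int_0^\infty\varepsilon_n=a(0)\Delta$.

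\begin{lemma}\label{lem:error}
For $0\le s<\tau$ and $1\le\rho\le r$, the error $e_n=\hat a-a$ satisfies
\[
\|e_n(s)-\tau^{-1/2}W_n(s)\|_r\le\varepsilon_n(s)+C/\tau,\qquad
\E|e_n(s)|^\rho\le C\big(\varepsilon_n(s)+\tau^{-\rho/2}\big).
\]
\end{lemma}

\begin{proof}
Let $l=[s/\Delta]$, $c_l=\int_{l\Delta}^{(l+1)\Delta}a$ and
$\bar Y=\bar X_n-\E X_0$. By definition
$\tau\hat a(s)=B_l(Y,Y)-\bar Y(Y_l-Y_n)$, and $\E B_l(Y,Y)=(n-l)c_l$ by
\eqref{eq:acf}. Thus
\[
e_n(s)-\tau^{-1/2}W_n(s)
=\Big(\frac{c_l}\Delta-a(s)\Big)-\frac{lc_l+\bar Y(Y_l-Y_n)}\tau .
\]
By monotonicity, $|c_l/\Delta-a(s)|\le\varepsilon_n(s)$ and $lc_l\le\Gamma(0)$.
Also $\|\bar Y(Y_l-Y_n)\|_r\le2\|Y_0\|_{2r}^2$. This proves the first bound. The
second follows from the first, \eqref{eq:W} and
$\varepsilon_n^\rho\le C\varepsilon_n$.
\end{proof}

\subsection{A central limit theorem for linear functionals}

The following lemma is proved in Appendix \ref{app}.

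\begin{lemma}\label{lem:cov}
For all $s,t\ge0$, $\E(W_n(s)W_n(t))\to\Sigma_a(s,t)$.
\end{lemma}

\begin{proposition}\label{prop}
If $f\in L^1(0,\infty)$, then $F_n=\int_0^\infty f(s)W_n(s)\dd s$ converges in
law to $N(0,\sigma^2)$, where
$\sigma^2=\int_0^\infty\int_0^\infty f(s)\Sigma_a(s,t)f(t)\,\dd s\,\dd t$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:cov}, \eqref{eq:W} and dominated convergence,
$\E F_n^2\to\sigma^2$. We may therefore assume that $\sigma^2>0$. Let
$\lambda=\lceil\tau^{1/3}/\Delta\rceil$ and $F_n'=\int_0^{\lambda\Delta}fW_n$.
By \eqref{eq:W},
\[
\|F_n-F_n'\|_2\le C\int_{\lambda\Delta}^\infty|f|\to0 .
\]

Cut $\{0,\dots,n\}$ into consecutive intervals, alternating between
\emph{blocks} of $\lceil\tau^{2/3}/\Delta\rceil$ points and \emph{gaps} of
$\lambda$ points; the last piece may be shorter. There are at most
$C\tau^{1/3}$ pieces. Let $\cJ_i$ consist of the intervals $I\in\cI$ contained
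in the $i$th block, and let $\cJ=\bigcup_i\cJ_i$. Every $I\notin\cJ$ meets a
gap. Applying \eqref{eq:area} to each block and each gap, we get
\begin{equation}\label{eq:blocks}
\mu(\cJ_i)\le C\tau^{2/3},\qquad
\mu(\cI\setminus\cJ)\le C\tau^{1/3}\cdot\tau^{1/3}=C\tau^{2/3}.
\end{equation}

Only lags $l<\lambda$ occur in $F_n'$. For these, $B_l$ pairs coordinates at
distance at most $\lambda$, so $B_l(\one_I,\one_{I'})=0$ when $I$ and $I'$ lie
in different blocks. Hence, by \eqref{eq:cond},
\[
\E_\cJ F_n'=\sum_i\zeta_i,\qquad\text{where }\zeta_i=\E_{\cJ_i}F_n' .
\]
The $\zeta_i$ are centred, and they are independent because the families $\cJ_i$
are disjoint. Apply Lemma \ref{lem:key} to the pairs $\cJ\subset\cI$ and
$\emptyset\subset\cJ_i$, and integrate against $\tau^{-1/2}|f|$. By
\eqref{eq:blocks},
\[
\Big\|F_n'-\sum_i\zeta_i\Big\|_r\le C\tau^{-1/6},\qquad
\|\zeta_i\|_r\le C\tau^{-1/6}.
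\]
Therefore $F_n-\sum_i\zeta_i\to0$ in $L^2$, so that
$\sum_i\E\zeta_i^2\to\sigma^2$. Moreover
$\sum_i\E|\zeta_i|^r\le C\tau^{1/3-r/6}\to0$, since $r>2$. Lyapunov's CLT
finishes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:Psi} and \ref{thm:Lambda}}

We treat the two theorems together. Let $Z^n$ be the normalised error in the
statement, let $f=g'\circ a$, and set
\begin{align*}
V^n_t&=\int_0^tfW_n, & M&=T,\quad p=0 &&\text{for Theorem \ref{thm:Psi}},\\
V^n_t&=\int_t^\infty fW_n, & M&=N_n\Delta &&\text{for Theorem \ref{thm:Lambda}}.
\end{align*}
For large $n$ we have $T\le M\le\tau$. The functions $f$ and $g\circ a$ are
bounded. In Theorem \ref{thm:Lambda} we also have $|f|\le Ca^{1+p}$ and
$|g\circ a|\le Ca^{2+p}$, so both are integrable. It suffices to show that $V^n$
converges in law to $Z$ in $C([0,T])$, and that
$\sup_{t\le T}|Z^n_t-V^n_t|\to0$ in probability.

\medskip\noindent\textbf{Step 1: Convergence of $V^n$.}
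A linear combination of values of $V^n$ is the integral of $W_n$ against a fixed
integrable function. Proposition \ref{prop} and the Cram\'er--Wold device thus
give Gaussian finite-dimensional limits with the stated covariance. The paths of
$V^n$ are continuous, and \eqref{eq:W} gives
\[
\E|V^n_0|^2\le C,\qquad \E|V^n_t-V^n_s|^2\le C|t-s|^2 .
\]
These bounds imply tightness in $C([0,T])$, by Kolmogorov's criterion
\cite[Theorem 12.3]{Bill}.

\medskip\noindent\textbf{Step 2: Linearisation.}
Let $H_n=\sqrt\tau\,g(a)+fW_n$ and $U_n=\sqrt\tau\,g(\hat a)-H_n$. We claim that
$\E\int_0^M|U_n|\to0$. For $0\le y\le a(0)$ and $x\in\R$, Taylor's formula and
the bound on $g''$ give
\[
|g(y+x)-g(y)-g'(y)x|\le C\big(y^px^2+|x|^{2+p}+|x|^r\big).
\]
Take $y=a(s)$ and $x=e_n(s)$. As $2+p\le r$, Lemma \ref{lem:error} yields
\[
\E|U_n(s)|\le C\Big(\sqrt\tau\,\varepsilon_n(s)
+\tau^{-1/2}\big(|f(s)|+a(s)^p\big)+\tau^{-(1+p)/2}\Big).
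\]
Since $\int_0^M|f|\le C$, it follows that
\[
\E\int_0^M|U_n|\le C\Big(\sqrt{n\Delta^3}+\tau^{-1/2}
+\tau^{-1/2}\int_0^Ma^p+M\tau^{-(1+p)/2}\Big).
\]
In both theorems $M=\mathrm{o}(\tau^{(1+p)/2})$, so only the third term needs
attention. If $p\ge1$, then $\int_0^Ma^p$ is bounded. If $p<1$, H\"older's
inequality gives $\int_0^Ma^p\le CM^{1-p}=\mathrm{o}(\tau^{(1-p^2)/2})$. The
claim follows.

\medskip\noindent\textbf{Step 3: End points.}
Let $t_n=[t/\Delta]\Delta$. Since $\hat a$ is a step function,
$\Psi^n_t(g)=\int_0^{t_n}g(\hat a)$ and
$\bar\Lambda^n_t(g)=\int_{t_n}^Mg(\hat a)$. Therefore $Z^n_t-V^n_t$ equals
\[
\int_0^{t_n}U_n-\int_{t_n}^tH_n\qquad\text{or}\qquad
\int_{t_n}^MU_n+\int_{t_n}^tH_n-\int_M^\infty H_n ,
\]
in Theorems \ref{thm:Psi} and \ref{thm:Lambda} respectively. By Step 2, the
integrals of $U_n$ are negligible uniformly in $t$. By the Cauchy--Schwarz
inequality and \eqref{eq:W},
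\[
\E\sup_{t\le T}\Big|\int_{t_n}^tH_n\Big|
\le C\sqrt\tau\,\Delta+C\Big(\Delta\int_0^T\E W_n^2\Big)^{1/2}\to0 .
\]
Finally, in Theorem \ref{thm:Lambda} we have $M\to\infty$, so \eqref{eq:W} and
\eqref{eq:window} give
\[
\E\int_M^\infty|H_n|\le C\sqrt\tau\int_M^\infty a^{2+p}+C\int_M^\infty|f|\to0 .
\]
This proves both theorems.\qed

\begin{remark}
The laws of large numbers \cite[Theorems 1, 2 and 4]{Sauri} also follow from
Lemma \ref{lem:error}, because Section \ref{sec:est} is valid for $r\ge2$ and
does not use $n\Delta^3\to0$. Let $0\le y\le a(0)$.
\begin{enumerate}
\item If $g$ is continuous and $|g(x)|\le C(1+|x|^r)$, then
$|g(y+x)-g(y)|\le\delta+C_\delta|x|^r$ for every $\delta>0$. Hence
$\E\int_0^T|g(\hat a)-g(a)|\to0$.
\item If $g(0)=0$ and $|g'(x)|\le C(|x|^p+|x|^{r-1})$ with $1\le p\le r-1$, then
$|g(y+x)-g(y)|\le C(y|x|+|x|^{1+p}+|x|^r)$. Hence
\[
\E\int_0^{N_n\Delta}|g(\hat a)-g(a)|
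\le C\big(\Delta+\tau^{-1/2}+(N_n/n)\tau^{(1-p)/2}\big),
\]
which tends to zero if $p>1$ or $N_n/n\to0$.
\end{enumerate}
The remaining end-point errors are deterministic, and they tend to zero provided
that $N_n\Delta\to\infty$ in the second case.
\end{remark}

\appendix

\section{The asymptotic variance}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $l=[s/\Delta]$, $m=[t/\Delta]$ and $D_k=Y_k-Y_{k+1}$, and assume
$\tau>s\lor t$. For $j\in\mathbb{Z}$, put
\[
\Gamma_j=\Gamma(j\Delta),\qquad
c_j=\Gamma_j-\Gamma_{j+1}=\int_{j\Delta}^{(j+1)\Delta}h(u)\dd u .
\]
Then $\E(Y_kD_{k+j})=c_j$ and $\E(D_kD_{k+j})=c_j-c_{j-1}$. Also
$|c_j|\le a(0)\Delta$ and $\sum_j|c_j|=2\Gamma_0$.

Let $0\le k<n-l$, $0\le k'<n-m$ and $j=k'-k$. The expansion of a fourth moment
in cumulants gives
\begin{equation}\label{eq:four}
\Cov(Y_kD_{k+l},Y_{k'}D_{k'+m})
=\Gamma_j(c_{j+m-l}-c_{j+m-l-1})+c_{j+m}c_{l-j}+\chi ,
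\end{equation}
where $\chi$ is the joint cumulant of the four factors. The $\xi_I$ are
independent, with fourth cumulants $\mathfrak{K}_4\mu_I$. So $\chi$ is the sum
over $I$ of $\mathfrak{K}_4\mu_I$ times the product of the coefficients of
$\xi_I$ in the four factors. The product of its coefficients in $Y_k$ and
$D_{k+l}$ is $1$ if $k\in I$ and $\max I=k+l$, and is $0$ otherwise; likewise
for the other pair. Thus $\chi=0$ unless $k+l=k'+m$. In that case the
contributing intervals are those that contain $k\land k'$ and end at $k+l$, and
their slices have total area $c_{l\lor m}$. Hence
\[
\chi=\mathfrak{K}_4\,c_{l\lor m}\one_{\{j=l-m\}} .
\]

Let $nw_j$ be the number of pairs $(k,k')$ as above with $k'-k=j$. The sequence
$(w_j)$ has finite support, and
\[
0\le w_j\le1,\qquad |w_{j+1}-w_j|\le1/n,\qquad w_0=1-(l\lor m)/n .
\]
In particular, $w_j\to1$ whenever $j\Delta$ stays bounded. Summation by parts
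gives
\begin{align*}
\sum_jw_j\Gamma_j(c_{j+m-l}-c_{j+m-l-1})
&=\sum_j(w_j\Gamma_j-w_{j+1}\Gamma_{j+1})c_{j+m-l}\\
&=\sum_jw_jc_jc_{j+m-l}+\mathrm{O}(1/n),
\end{align*}
where the error is at most $2\Gamma_0^2/n$. Now sum \eqref{eq:four} over
$(k,k')$, divide by $\tau$, and replace $j$ by $j-m$ in the second term. This
gives
\[
\E(W_n(s)W_n(t))=\mathfrak{K}_4\,w_{l-m}\frac{c_{l\lor m}}\Delta
+\sum_jc_j\,\frac{w_jc_{j+m-l}+w_{j-m}c_{l+m-j}}\Delta+\mathrm{O}(1/\tau).
\]
The first term tends to $\mathfrak{K}_4a(s\lor t)$. The sum equals
$\int_\R h(u)\varphi_n(u)\dd u$, where $\varphi_n(u)$ is the fraction inside the
sum evaluated at $j=[u/\Delta]$. We have $|\varphi_n|\le2a(0)$. Since $h$ is
continuous away from $0$,
\[
\varphi_n(u)\to h(u+t-s)+h(s+t-u),\qquad u\notin\{s-t,s+t\}.
\]
As $h$ is integrable, dominated convergence gives the limit \eqref{eq:Sigma}.
\end{proof}

\end{document}
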